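# Static Validation of Non-recursive SHACL under Graph Updates: A Complexity Tetrachotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static validation asks whether an update sends every RDF graph that satisfies a SHACL specification to a graph that satisfies it again. Ahmetaj et al. showed that the problem is undecidable in general and gave tight bounds for two fragments. Both exclude sequence paths, Kleene star, and the equality, disjointness and closedness constraints. We determine the complexity for all 1280 fragments of non-recursive SHACL with updates that arise from eleven features. These separate the use of sequence and star in shapes, in insertions and in deletions; the difference operator is applied only to paths without sequence and star. Each fragment is ExpTime-complete, coNExpTime-complete, 2ExpTime-complete or undecidable, and exactly five are maximal among the decidable ones. In particular, in the absence of counting, equality and products of shapes, regular paths in shapes can be combined with deletion along regular paths in ExpTime. Insertion along such paths is 2ExpTime-complete when deletion along paths is excluded, and undecidable when it is allowed. All lower bounds hold for one fixed shapes graph.

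## 1 Introduction

SHACL is the W3C language for stating integrity constraints on RDF graphs. Because the data keep changing, one wants to know in advance whether an update can turn a valid graph into an invalid one. Ahmetaj, Konstantinidis, Ortiz, Pareti and Šimkus [1] formalised this question as *static validation under updates*.

Their main theorem [1, Theorem 3] has three parts. The problem is undecidable in general. It is coNExpTime-complete once sequence, star, equality, disjointness and closedness are removed. It is ExpTime-complete if counting and general *shape properties* (Cartesian products of shapes) are removed too. Other fragments are left for future work.

The excluded constructs arise in simple applications. Suppose a parts catalogue requires every node to satisfy

$$\mathsf{PartShape}\leftrightarrow \mathit{disj}((\mathit{partOf}^-)^*,\mathit{partOf})\wedge\exists\, \mathit{partOf}^*.\mathit{Product}.$$

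Thus *partOf* is acyclic, and every node leads to a product. A maintenance job deletes each *partOf*-edge whose ends are also joined by a path in $\mathit{partOf}\cdot\mathit{partOf}\cdot\mathit{partOf}^*$. The job is safe, because the transitive reduction of a finite acyclic graph preserves reachability. Without acyclicity it would be unsafe. It would also be unsafe on infinite graphs, since it erases a dense order completely. Neither decidable fragment of [1] contains this example. We place it in an ExpTime fragment.

The approach of [1] goes back to work on updates under description logic constraints [2]. Calvanese, Ortiz and Šimkus [8] added regular paths to those constraints, proved undecidability for general actions, and obtained tight bounds by keeping such paths out of edge updates. Boneva et al. [6] type-check transformations given by acyclic path queries against simple participation schemas. For SHACL without updates, satisfiability and containment are studied in [14,15,16]; undecidability results for paths combined with counting or equality go back to this line of work and to description logics.

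One of our tools is a decision procedure for finite models of a path logic that contains PDL with loops. Bednarczyk and Swoboda [4] treat that logic under a restriction on negated loops. We need the unrestricted case and therefore include a proof. Our contributions are the following.

∘ We classify static validation for every combination of eleven features of shapes and updates (Theorem 1). Eight combinations account for all undecidability. Both upper bounds of [1] are special cases.

∘ We show that both decidable fragments of [1] admit equality, disjointness and closedness at no cost. The ExpTime fragment also admits deletion along arbitrary regular paths. If equality is left out, it admits regular paths in shapes as well.

∘ We identify two sources of 2ExpTime-hardness: insertion along paths, and the combination of shape properties, disjointness and paths in shapes. The first shows that static validation can be exponentially harder than satisfiability of the shapes involved (Corollary 2).

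## 2 SHACL Validation

We use the language SHACL$^+$ of [1].

**RDF Graphs.** A *graph* $G$ has a finite non-empty domain $V$ of nodes and a finite set of atoms $B(a)$ and $p(a,b)$ over $V$. Here $B$ is a class name and $p$ is a property name. The domain contains all nodes named in the input, and updates do not change it. Remark 1 covers domains that shrink under deletion.

**Syntax of SHACL.** Shapes and paths are given by

$$\phi::=\top\mid \mathsf s\mid B\mid c\mid\neg\phi\mid\phi\wedge\phi\mid{\geq_n}E.\phi\mid E=p\mid \mathit{disj}(E,p)\mid \mathit{closed}(P),$$

$$E::=p\mid p^-\mid(\phi,\phi)\mid E\cup E\mid E\setminus E\mid E\cdot E\mid E^*.$$

Here $\mathsf s$ is a shape name, $c$ a node, $P$ a finite set of properties, and $n\ge1$ is written in binary. A path $(\phi_1,\phi_2)$ is a *shape property* and contains no shape names. It is a *singleton* if both components are nodes. We use $\vee,\to,\exists,\forall$ as usual and omit a trailing $.\top$.

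A *shapes graph* consists of non-recursive constraints $\mathsf s\leftrightarrow\phi$, one per shape name, and a Boolean combination of *target expressions* $(\phi,\mathsf s)$.

**Semantics of SHACL.** Paths denote binary relations on $V$ in the usual way, and $(\phi_1,\phi_2)$ denotes the product of the extensions of $\phi_1$ and $\phi_2$. A node $a$ satisfies

- $c$ if $a=c$;
- ${\geq_n}E.\phi$ if at least $n$ of its $E$-successors satisfy $\phi$;
- $E=p$, or $\mathit{disj}(E,p)$, if its sets of $E$-successors and $p$-successors are equal, or disjoint;
- $\mathit{closed}(P)$ if all its outgoing edges have properties in $P$.

Shape names are evaluated through their constraints. A target expression $(\phi,\mathsf s)$ is true if every node satisfying $\phi$ satisfies $\mathsf s$. A graph *validates* a shapes graph if the Boolean combination of targets is true.

## 3 Updates and Their Fragments

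**Update Language.** The basic actions $B\oplus\phi$ and $B\ominus\phi$ add the extension of $\phi$ to class $B$, or remove it. The actions $p\oplus E$ and $p\ominus E$ do the same for properties. An *action* is a sequence of basic actions and conditionals $\mathcal S'?\alpha_1[\alpha_2]$. A conditional runs $\alpha_1$ if the current graph validates $\mathcal S'$, and $\alpha_2$ otherwise. Actions may contain variables in place of nodes. We write $up(G,\alpha)$ for the result of a ground action.

**Definition 1 ([1]).** An action $\alpha$ is *$\mathcal S$-preserving* if $up(G,\alpha')$ validates $\mathcal S$ for every ground instance $\alpha'$ of $\alpha$ and every graph $G$ that validates $\mathcal S$. *Static validation* is the problem of deciding this, given $\mathcal S$ and $\alpha$.

**Fragments.** We consider the eleven features

$$\mathsf{cnt},\ \mathsf{eq},\ \mathsf{disj},\ \mathsf{prod},\ \mathsf{diff},\quad\text{and}\quad \mathsf{sh}^o,\ \mathsf{ins}^o,\ \mathsf{del}^o\ \text{ for } o\in\{\cdot,*\}.$$

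**Definition 2.** A *fragment* is a set $F$ of features that contains $\mathsf{diff}$ whenever it contains some $\mathsf{del}^o$. Its *local paths* are built with $\cup$ from properties, inverse properties and singletons. They may also use arbitrary shape properties if $\mathsf{prod}\in F$, and $\setminus$ if $\mathsf{diff}\in F$. An input belongs to $F$ if the following hold throughout it.

1. Numbers $n\geq2$, equality and disjointness occur only if $F$ contains $\mathsf{cnt}$, $\mathsf{eq}$ and $\mathsf{disj}$, respectively.
2. Paths in shapes are built from local paths with $\cup$ and the operators $o$ such that $\mathsf{sh}^o\in F$.
3. Inserted paths are built in the same way, using the operators with $\mathsf{ins}^o\in F$.
4. A deleted path is a shape property or, if $\mathsf{diff}\in F$, is built in the same way using the operators with $\mathsf{del}^o\in F$.

There are $2^8\cdot5=1280$ fragments. All of them allow inverses, nodes in shapes, closedness, class updates, conditionals, variables, and deletion of shape properties. We say that $F$ contains $\mathsf{sh}$ if it contains at least one of $\mathsf{sh}^{\cdot}$ and $\mathsf{sh}^*$, and likewise for $\mathsf{ins}$ and $\mathsf{del}$.

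**Example 1.** The two decidable fragments of [1] lie within $\{\mathsf{cnt},\mathsf{prod},\mathsf{diff}\}$ and $\{\mathsf{diff}\}$. The parts catalogue lies in $\{\mathsf{disj},\mathsf{diff},\mathsf{sh}^*,\mathsf{del}^{\cdot},\mathsf{del}^*\}$.

No fragment applies $\setminus$ to a path containing $\cdot$ or $*$. Allowing this in shapes already gives undecidability (Appendix C).

## 4 Capturing Effects of Updates by Definitions

As in the appendix of [1], we give a new name to every intermediate version of a class or property. We also record which features each definition needs.

A *flat path* is built from properties and inverse properties with $\cup$, $\cdot$ and $*$. It is *navigational* if it uses $\cdot$ or $*$.

**Definition 3.** A *system* consists of a finite set of named nodes, a list of definitions, and assertions "$A$ is empty" or "$A$ is non-empty" about class names. Each definition introduces a name that does not occur earlier or on its own right-hand side. It has one of the forms

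$$A:=\ \top\mid c\mid\neg B\mid B\wedge B'\mid{\geq_n}E.B\mid E=p\mid\mathit{disj}(E,p),$$

$$r:=\ (a,b)\mid(B,B')\mid p\setminus(B,B')\mid E\mid p\setminus E,$$

where $E$ is flat. A *model* is a graph that satisfies all definitions and assertions. The system *respects* $F$ if:

- $n\ge2$, equality, disjointness, $r:=(B,B')$ and $r:=p\setminus E$ occur only if $F$ contains $\mathsf{cnt}$, $\mathsf{eq}$, $\mathsf{disj}$, $\mathsf{prod}$ and $\mathsf{diff}$, respectively;
- a navigational $E$ occurs in a class definition, in $r:=E$, or in $r:=p\setminus E$ only if $F$ contains $\mathsf{sh}$, $\mathsf{ins}$, or $\mathsf{del}$, respectively.

**Lemma 1.** *Given $\mathcal S$ and $\alpha$ in $F$, one can enumerate in exponential time systems of polynomial size that respect $F$, such that $\alpha$ is not $\mathcal S$-preserving iff one of them has a model.*

*Proof.* We enumerate three choices.

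1. We choose a ground instance. Up to renaming nodes, it suffices to map the $k$ variables to nodes of the input or to $k$ fixed fresh nodes.
2. We choose an outcome for each conditional that is reached. This leaves a sequence of basic actions and checks: $\mathcal S$ holds at the start, each condition has its chosen outcome, and $\mathcal S$ fails at the end.
3. We choose truth values for the target expressions in each check, so that all checks come out as required.

Each occurrence of an action is executed at most once, so the choices have polynomial size.

Properties that do not occur in the input are never updated and are visible only to $\mathit{closed}$. We may therefore merge them into one fresh property. Then $\mathit{closed}(P)$ is the conjunction of $\neg\exists p$ over the remaining properties $p\notin P$.

Process the sequence from left to right, keeping a current name for every class and property. Whenever a shape or path is evaluated, define names bottom-up for its subshapes and local subpaths, over the current names. Shape names are treated in dependency order, once per check. Every path thereby becomes flat. A basic action defines the next current name as $B\vee B'$, $B\wedge\neg B'$, $p\cup E$, $p\setminus E$ or $p\setminus(B,B')$. The chosen value of a target expression $(\phi,\mathsf s)$ becomes an assertion about the name of $\phi\wedge\neg\mathsf s$.

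The resulting system has polynomial size and respects $F$. By induction along the sequence, each defined name denotes the value of its expression in the corresponding intermediate graph. Hence the models are exactly the expansions of initial graphs that realise the choices. ∎

## 5 Static Validation under Updates in All Fragments

**Theorem 1.** *Let $F$ be a fragment. Static validation for $F$ is*

1. *undecidable if $F$ contains one of*
$$\{\mathsf{cnt},\mathsf{sh}\},\quad\{\mathsf{cnt},\mathsf{ins}\},\quad\{\mathsf{cnt},\mathsf{del}\},\quad\{\mathsf{eq},\mathsf{sh}\},\quad\{\mathsf{eq},\mathsf{ins}\},$$
$$\{\mathsf{diff},\mathsf{ins}\},\quad\{\mathsf{prod},\mathsf{del}\},\quad\{\mathsf{prod},\mathsf{diff},\mathsf{disj},\mathsf{sh}\};$$
2. *otherwise 2ExpTime-complete if $F$ contains $\{\mathsf{ins}\}$ or $\{\mathsf{prod},\mathsf{disj},\mathsf{sh}\}$;*
3. *otherwise coNExpTime-complete if $F$ contains $\mathsf{cnt}$ or $\mathsf{prod}$;*
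4. *otherwise ExpTime-complete.*

*The lower bounds hold for one fixed shapes graph and ground actions without conditionals.*

The maximal decidable fragments are therefore the following five, where $\mathsf{sh}$, $\mathsf{ins}$ and $\mathsf{del}$ include both operators.

| Fragment | Complexity |
|---|---|
| $\mathsf{eq},\mathsf{disj},\mathsf{diff},\mathsf{del}$ | ExpTime-complete |
| $\mathsf{disj},\mathsf{diff},\mathsf{sh},\mathsf{del}$ | ExpTime-complete |
| $\mathsf{cnt},\mathsf{eq},\mathsf{disj},\mathsf{prod},\mathsf{diff}$ | coNExpTime-complete |
| $\mathsf{prod},\mathsf{diff},\mathsf{sh}$ | coNExpTime-complete |
| $\mathsf{disj},\mathsf{prod},\mathsf{sh},\mathsf{ins}$ | 2ExpTime-complete |

**Upper Bounds.** By Lemma 1, it suffices to decide whether a system has a model.

**Proposition 1.** *For systems that respect $F$, model existence is in NExpTime if*

*(a) $F$ contains none of $\mathsf{sh},\mathsf{ins},\mathsf{del}$, or*

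*(b) $F$ contains none of $\mathsf{cnt},\mathsf{eq},\mathsf{disj},\mathsf{ins},\mathsf{del}$.*

*Proof.* In (a), every path is a disjunction of atoms $p(x,y)$ and $p(y,x)$. Every definition and assertion is thus a sentence of two-variable logic with counting. Named nodes become pairwise disjoint one-element predicates. Finite satisfiability of this logic is in NExpTime, even with binary numbers [18]. In (b), a satisfiable system has a model of exponential size (Appendix A), which we guess and check. ∎

The remaining upper bounds use an auxiliary logic. Its *letters* are properties, inverse properties, the identity $\varepsilon$, and tests $B?$, denoting the identity on $B$. A *path atom* is $E(t,t')$, where $E$ is a regular expression over letters and $t,t'$ are variables or constants. Constants need not denote distinct elements. We write $B(t)$ for $B?(t,t)$ and $t=t'$ for $\varepsilon(t,t')$. A *guarded path theory* is a finite set of sentences

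$$\forall x\,\chi(x)\qquad\text{or}\qquad\forall x\forall y\,(p(x,y)\to\chi(x,y)),$$

where $p$ is a property and $\chi$ is a Boolean combination of path atoms.

**Proposition 2.** *Finite satisfiability of guarded path theories is in ExpTime.*

The proof is in Appendix B.

**Proposition 3.** *For systems that respect $F$, model existence is*

*(a) in ExpTime if $F$ contains none of $\mathsf{cnt},\mathsf{prod},\mathsf{ins}$ and does not contain both $\mathsf{eq}$ and $\mathsf{sh}$;*

*(b) in 2ExpTime if $F$ contains none of $\mathsf{cnt},\mathsf{eq},\mathsf{diff}$.*

*Proof.* We translate the system into a guarded path theory. Take a fresh constant $o$ and a fresh property $u$. Add $\forall x\,u(x,o)$, and $c\neq c'$ for distinct named nodes. Then

- $\exists E.B$ holds at $x$ iff $(E\cdot B?\cdot u)(x,o)$;
- $\mathit{disj}(E,p)$ holds at $x$ iff $\neg(E\cdot p^-)(x,x)$;
- $A$ is non-empty iff $(u^-\cdot A?\cdot u)(o,o)$.

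This expresses all assertions, and all class definitions other than counting and equality.

(a) In a definition $A:=(E=p)$, the path $E$ is not navigational. Replace the definition by $r:=E$, $r_1:=r\setminus p$, $r_2:=p\setminus r$ and $A:=\neg\exists(r_1\cup r_2)$. Now translate the property definitions, omitting universal quantifiers.

- For $r:=(a,b)$, use $r(a,b)$ and $r(x,y)\to x=a\wedge y=b$.
- In $r:=E$, the path is a union of properties and inverses. Use $r(x,y)\to E(x,y)$. Add $p(x,y)\to r(x,y)$ for each member $p$ of the union, and $p(x,y)\to r(y,x)$ for each member $p^-$.
- For $r:=p\setminus E$, use $r(x,y)\to p(x,y)$ and $p(x,y)\to(r(x,y)\leftrightarrow\neg E(x,y))$.
- For $r:=p\setminus(B,B')$, do the same with $B(x)\wedge B'(y)$ in place of $E(x,y)$.

The theory has polynomial size, so Proposition 2 applies.

(b) There are no definitions $r:=p\setminus E$. Introduce a class name $\bar B$ for each complement $\neg B$, and class names for the named nodes. Since $u\cdot u^-$ is the universal relation,

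$$(B,B')=B?\cdot u\cdot u^-\cdot B'?\qquad\text{and}\qquad p\setminus(B,B')=(\bar B?\cdot p)\cup(p\cdot\bar B'?).$$

Thus every defined property is a regular expression over earlier names. Eliminate these properties in order by substitution, reversing the expression when an inverse is needed. There are polynomially many rounds, and each multiplies the size by a polynomial. Proposition 2, applied to the resulting theory of exponential size, gives the bound. ∎

**Lower Bounds.** Let $\mathcal S_0$ have the single constraint $\mathsf s\leftrightarrow\neg B_0\wedge\exists u.c$ and the target $(\top,\mathsf s)$.

**Proposition 4.** *For ground actions without conditionals, deciding whether an action is $\mathcal S_0$-preserving is*

*(a) undecidable in every fragment containing one of the eight sets in Theorem 1;*

*(b) 2ExpTime-hard in every fragment containing $\{\mathsf{ins}\}$ or $\{\mathsf{prod},\mathsf{disj},\mathsf{sh}\}$;*

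*(c) coNExpTime-hard in every fragment containing $\mathsf{cnt}$ or $\mathsf{prod}$;*

*(d) ExpTime-hard in every fragment.*

The proof is in Appendix C.

*Proof of Theorem 1.* Proposition 4 gives all lower bounds. Suppose that $F$ contains none of the eight sets.

In case 2, $F$ contains none of $\mathsf{cnt},\mathsf{eq},\mathsf{diff}$, so Proposition 3(b) applies.

In case 3, $F$ contains neither $\mathsf{ins}$ nor $\mathsf{del}$. If it does not contain $\mathsf{sh}$, use Proposition 1(a). Otherwise it contains neither $\mathsf{cnt}$ nor $\mathsf{eq}$, so it contains $\mathsf{prod}$. As case 2 does not apply, it does not contain $\mathsf{disj}$. Now use Proposition 1(b).

In case 4, Proposition 3(a) applies.

Finally, ExpTime, NExpTime and 2ExpTime all absorb the enumeration in Lemma 1. ∎

Lemma 1 does not use the fact that the initial and final shapes graphs coincide. This also settles the static type checking problem raised in [1] for our fragments.

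**Corollary 1.** *The classification of Theorem 1 also holds for deciding whether all ground instances of an action send every graph validating $\mathcal S_1$ to a graph validating $\mathcal S_2$.*

Regression reduces static validation to unsatisfiability, but may cause an exponential blow-up [1]. With insertion along paths, no method can avoid this.

**Corollary 2.** *Let $F$ consist of $\mathsf{disj}$ and both versions of $\mathsf{sh}$ and $\mathsf{ins}$. Static validation for $F$ has no polynomial-time reduction to satisfiability or unsatisfiability of shapes graphs in $F$.*

*Proof.* Shapes graphs contain no insertions. By the construction of Lemma 1 and Proposition 3(a), their satisfiability is in ExpTime. Static validation is 2ExpTime-hard, and ExpTime ≠ 2ExpTime. ∎

**Remark 1.** Theorem 1 remains true if a node leaves the domain once it occurs in no atom and is not named in the ground input. For the upper bounds, merge all unmentioned classes into one. At each stage, define the current domain $D$ as the disjunction of the named nodes, all classes, and all $\exists p\vee\exists p^-$. Intersect every shape with $D$, and delete $(\neg D,\top)$ after each edge insertion. This needs no additional feature. In the lower bounds, every node has a $u$-edge that is never deleted.

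## 6 Conclusion and Future Work

We have determined the complexity of static validation for all fragments of Definition 2. Sequence and star have the same effect on complexity, but the place where they occur matters. Over the basic fragment with difference, they cost nothing in shapes and deletions, and cause undecidability in insertions.

The classification treats each feature as available throughout the input. Restrictions on individual properties, such as counting only on properties that no path insertion affects, may give further decidable cases. We have not treated recursive shapes or updates that create unboundedly many nodes, and we have not implemented the procedures.

## Appendix

### A. Small Models: Proof of Proposition 1(b)

We combine filtration with the three-layer construction of [10]. Let $G$ be a model of the system. Each property definition is a Boolean condition on a pair $(a,b)$. It involves only the classes of $a$ and $b$, whether they are particular named nodes, and the property atoms on $(a,b)$ and $(b,a)$.

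For each definition $A:=\exists E.B$, take an automaton for $E$ with one initial state and no empty transitions. Let $Q$ be the disjoint union of the state sets; we may assume it is non-empty. For a state $q$ of this automaton, let $d(a,q)$ be the least length of a path from $a$ that is accepted from $q$ and ends in $B$. Let $A_q$ be the set of nodes with $d(a,q)<\infty$.

The *type* of a node records:

- its membership in all classes and all sets $A_q$;
- which named node it is, if any;
- its loops, and its edges to and from each named node.

There are exponentially many types. The new graph $G'$ consists of the named nodes and the triples $(\tau,q,i)$, where $\tau$ is the type of an unnamed node, $q\in Q$ and $i\in\mathbb Z_3$. Each node is *assigned* its type in $G$, or $\tau$ in the case of a triple. Classes, loops and edges at named nodes are set as the assigned types prescribe.

A pair $(x,y)$ *copies* a pair $(a,b)$ of $G$ if the respective types agree and the property atoms agree in both directions. Diagonal pairs and pairs containing a named node are already copies.

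Consider $x=(\tau,q_0,i)$ and a state $q$ such that $\tau$ includes $A_q$. Choose $a$ of type $\tau$ with $d(a,q)$ minimal. If this value is positive, let $b$ be the next node on a shortest path. If $b$ is unnamed and has type $\tau'$, let the pair $(x,(\tau',q,i+1))$ copy $(a,b)$. No unordered pair is treated twice: the third components determine its direction, and its target determines $q$. Let every remaining pair copy some pair with the right types.

All pairs are copies, so the property definitions hold in $G'$. So do the Boolean class definitions and the assertions, since the same types occur. It remains to show that the type of $x$ includes $A_q$ iff $G'$ has a path from $x$ that is accepted from $q$ and ends in $B$.

The "if" direction follows by induction on the path, because each edge copies an edge of $G$.

For "only if", use induction on the minimum of $d(a,q)$ over nodes $a$ with the type of $x$. If it is $0$, the empty path works. Otherwise a shortest path from the chosen $a$ starts with a step to some $b$ in some state $q'$. The node $x$ can make the same step to a node with the type of $b$. This holds by construction if $x$ and $b$ are unnamed, and by the definition of types otherwise. The minimum for the type of $b$ and $q'$ is smaller, so the induction hypothesis applies. ∎

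### B. Guarded Path Theories: Proof of Proposition 2

We use two published results.

**Fact 1 ([3], building on [5]).** Finite satisfiability of guarded fixpoint sentences of bounded width is in ExpTime.

**Fact 2 ([19]).** Let $H_0,\dots,H_k$ be finitely generated subgroups of a free group, and let $g\notin H_0\cdots H_k$. Then some homomorphism $\pi$ to a finite group satisfies $\pi(g)\notin\pi(H_0\cdots H_k)$.

The layouts below resemble the tabloids of [3], and the ranking condition plays the role of foldability in [4]. The coset decomposition follows [17]. The use of Fact 2 to build finite structures follows [11].

**Layouts.** Fix a theory $\Theta$. Take an automaton over letters, with a state set $Q$ of polynomial size. For each expression $E$ in $\Theta$, including the guards, it has states $\mathit{in}_E$ and $\mathit{out}_E$ between which it recognises $E$. In a structure, write $(a,q)\to(b,q')$ if some transition from $q$ to $q'$ has a letter that holds of $(a,b)$. Then $E(a,b)$ holds iff $(a,\mathit{in}_E)\to^*(b,\mathit{out}_E)$.

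The set $Z$ of *slots* consists of $1,2,3$ and the constants. Put $X=Z\times Q$ and $X_m=(Z\setminus\{m\})\times Q$ for $m\in\{1,2,3\}$.

A *bag* $v$ carries a structure $N_v$, a surjection $z\mapsto z^v$ from $Z$ onto its domain that respects constants, and a preorder $\le_v$ on $X$. A pair $((z,q),(z',q'))$ is *immediate* at $v$ if $(z^v,q)=(z'^v,q')$, or if $(z^v,q)\to(z'^v,q')$ in $N_v$. We require:

- (B1) All immediate pairs belong to $\le_v$.
- (B2) $\Theta$ is true when its variables range over $Z$ and $E(z,z')$ is read as $(z,\mathit{in}_E)\le_v(z',\mathit{out}_E)$.

A *layout* is a finite non-empty multigraph of bags. Each of its edges, called a *link*, has an index $m\in\{1,2,3\}$, and the preorders at its two ends agree on $X_m$.

Let $(J_v)$ be the least family of transitive relations on $X$ such that $J_v$ contains the immediate pairs at $v$, and $J_v$ and $J_w$ agree on $X_m$ whenever a link of index $m$ joins $v$ and $w$. The layout is *justified* if ${\le_v}\subseteq J_v$ for all $v$.

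A *configuration* is a pair $(v,\xi)$ with $\xi\in X$. There are two kinds of moves:

- An *inner move* goes from $(v,\xi)$ to $(v,\eta)$ when $\xi\le_v\eta$. It is *strict* if $\eta\not\le_v\xi$.
- A *crossing* goes from $(v,\xi)$ to $(w,\xi)$ along a link of index $m$, in either direction, when $\xi\in X_m$.

A layout is *ranked* if no closed walk of moves contains a strict move. It is *exact* if every walk from $(v,\xi)$ to $(v,\eta)$ implies $\xi\le_v\eta$.

**Lemma 2.** *If $\Theta$ has a finite model, it has a justified ranked layout.*

*Proof.* Let $M$ be a finite model. Take a bag for each triple in $M^3$, with $N_v$ induced by the triple and the constants. Put $(z,q)\le_v(z',q')$ iff $(z^v,q)\to^*(z'^v,q')$ in $M$. Join two bags by a link of index $m$ if they agree outside position $m$. Conditions (B1) and (B2) hold.

We prove ${\le_v}\subseteq J_v$ for all bags by induction on the length of the run. Runs of length at most one give immediate pairs. For a longer run from $(z^v,q)$ to $(z'^v,q')$, choose $m\in\{1,2,3\}\setminus\{z,z'\}$. Let $w$ be $v$ with an intermediate element of the run placed in position $m$. Both parts of the run give pairs in $J_w$. Their composition lies in $J_w\cap X_m^2$, hence in $J_v$.

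Finally, the map $(v,(z,q))\mapsto(z^v,q)$ sends walks to runs in $M$. Every inner move on a closed walk can therefore be reversed, so the layout is ranked. ∎

**Lemma 3.** *If there is a justified ranked layout, there is a connected, justified and exact one.*

*Proof.* Orient the links and take the free group generated by them. A crossing of link $e$ has weight $e$ or $e^{-1}$, according to its direction. Inner moves have weight $1$. Let $W(v,\xi,\eta)$ be the set of weights of walks from $(v,\xi)$ to $(v,\eta)$.

First, $1\in W(v,\xi,\eta)$ implies $\xi\le_v\eta$. For a walk without crossings this is transitivity. Otherwise two consecutive crossings cancel. The walk then contains a segment

$$(w,\zeta),\ (w',\zeta),\ \dots,\ (w',\zeta'),\ (w,\zeta')$$

that crosses a link of index $m$, makes inner moves, and crosses back. Here $\zeta,\zeta'\in X_m$ and $\zeta\le_{w'}\zeta'$, so $\zeta\le_w\zeta'$. Replace the segment by one inner move and apply induction.

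Next, every non-strict move has a reverse move of inverse weight. The weights of closed non-strict walks at a configuration form a finitely generated subgroup, being an image of the fundamental group of a finite graph. The weights of non-strict walks between two given configurations form a coset of such a subgroup, or the empty set.

Since the layout is ranked, no walk repeats a strict move. Thus $W(v,\xi,\eta)$ is a finite union of products $H_0g_0\cdots H_kg_k$ with all $H_i$ finitely generated. By conjugating the subgroups, each product can be written as $H'_0\cdots H'_k\,g$.

If $\xi\not\le_v\eta$, none of these products contains $1$. Apply Fact 2 to each of them and take the direct product of the finitely many homomorphisms. We obtain a homomorphism $\pi$ to a finite group $\Gamma$ with

$$1\notin\pi(W(v,\xi,\eta))\quad\text{whenever }\xi\not\le_v\eta.$$

Make a copy $(v,\gamma)$ of each bag for each $\gamma\in\Gamma$. For a link $e$ from $v$ to $w$, join $(v,\gamma)$ to $(w,\gamma\pi(e))$ with the same index. A walk that returns to its initial bag projects to a walk whose weight lies in the kernel of $\pi$. Hence the new layout is exact.

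Every link at $v$ has a copy at every $(v,\gamma)$. By induction on the generation of $J$, we get $J_v\subseteq J_{(v,\gamma)}$, so the new layout is justified. Any connected component keeps both properties. ∎

**Lemma 4.** *A connected, justified and exact layout yields a finite model of $\Theta$.*

*Proof.* Take the disjoint union of the $N_v$. Identify $z^v$ with $z^w$ whenever a link of index $m\neq z$ joins $v$ and $w$. Call the quotient $M$, and write $[v,z]$ for the image of $z^v$. The atoms of $M$ are the images of atoms of the $N_v$. By connectedness, each constant has a single value. We claim that

$$(z,q)\le_v(z',q')\quad\text{iff}\quad([v,z],q)\to^*([v,z'],q')\text{ in }M.$$

The relations on the right satisfy the closure conditions defining $(J_v)$. As the layout is justified, this proves the forward direction.

For the converse, suppose $[v,z]=[w,z']$. Then crossings and immediate pairs give a walk from $(v,(z,q))$ to $(w,(z',q))$, for every $q$. Moreover, each step of a run in $M$ is the image of a step in some $N_w$. By (B1), the whole run lifts to a walk, and exactness applies.

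Thus every bag reads path atoms as $M$ does. Every element and every edge of $M$ lies in the image of a bag, so (B2) gives $M\models\Theta$. ∎

**Lemma 5.** *Existence of a justified ranked layout is decidable in exponential time.*

*Proof.* We construct a guarded fixpoint sentence of width two and polynomial size, and apply Fact 1.

A unary predicate marks the bags. Further unary predicates describe the equalities and atoms among the slots, and $\mathit{Le}_{\xi\eta}$ describes the preorder. Being a bag is a Boolean condition of polynomial size on these predicates. So is the condition $\mathit{Imm}_{\xi\eta}$ that a pair is immediate. Links are symmetric binary relations $\mathit{Link}_m$ between bags, and their agreement condition is guarded. We require at least one bag.

To avoid simultaneous fixpoints, we add binary relations $R_\xi$ and $R_{\xi\eta}$ from bags to auxiliary elements. In modal notation, put

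$$\theta_1=\mu Y.\bigwedge_{\xi,\eta}[R_{\xi\eta}^-]\Big(\mathit{Imm}_{\xi\eta}\vee\bigvee_\zeta\big(\langle R_{\xi\zeta}\rangle Y\wedge\langle R_{\zeta\eta}\rangle Y\big)\vee\bigvee_{m:\,\xi,\eta\in X_m}\langle \mathit{Link}_m\rangle\langle R_{\xi\eta}\rangle Y\Big),$$

$$\theta_2=\mu Y.\nu Y'.\bigwedge_\xi[R_\xi^-]\Big(\bigwedge_\eta\big(\mathit{Le}_{\xi\eta}\to\langle R_\eta\rangle Y'\big)\wedge\bigwedge_\eta\big(\mathit{Le}_{\xi\eta}\wedge\neg \mathit{Le}_{\eta\xi}\to\langle R_\eta\rangle Y\big)\wedge\bigwedge_{m:\,\xi\in X_m}[\mathit{Link}_m]\langle R_\xi\rangle Y'\Big).$$

We require every bag to satisfy $\mathit{Le}_{\xi\eta}\to\langle R_{\xi\eta}\rangle\theta_1$ and $\langle R_\xi\rangle\theta_2$, for all $\xi,\eta$.

Consider a finite model of this sentence. By induction on the approximants of $\theta_1$, if $v$ satisfies $\langle R_{\xi\eta}\rangle\theta_1$ then $(\xi,\eta)\in J_v$. So the layout is justified. Give $(v,\xi)$ as its rank the least $k$ such that $v$ has an $R_\xi$-successor in the $k$-th approximant of $\theta_2$. No move increases the rank, and strict moves decrease it. So the layout is ranked.

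Conversely, take a justified ranked layout. Give each bag one private successor for each relation $R_\xi$ and $R_{\xi\eta}$. Then $\theta_1$ holds at the elements representing pairs in $J_v$. The $k$-th approximant of $\theta_2$ contains the elements representing configurations from which every walk has fewer than $k$ strict moves. For large $k$ this covers all configurations, so the sentence holds. ∎

Lemmas 2–5 prove Proposition 2.

### C. Lower Bounds: Proof of Proposition 4

**Tests.** A *test* is a pair $(\alpha,\phi)$ of a ground action without conditionals and a shape without shape names. Neither mentions $B_0$, $u$ or $\mathit{closed}$. A graph $G$ *passes* the test if every node of $up(G,\alpha)$ satisfies $\phi$. If the test names any nodes, we rename one of them to $c$.

Some graph passes the test iff $\alpha$ followed by

$$B_0\oplus(c\wedge\forall u^-.\phi)$$

is not $\mathcal S_0$-preserving. Indeed, in a graph validating $\mathcal S_0$ every node is a $u^-$-successor of $c$. So the last action violates $\mathcal S_0$ exactly when the test is passed. Conversely, any passing graph can be made to validate $\mathcal S_0$ by resetting $B_0$ and $u$, after naming some node $c$ if necessary. It therefore suffices to prove hardness of deciding whether a test can be passed.

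We use three devices.

*Assignment.* For a property $t$ not occurring in $E$, write $t\Leftarrow E$ for $t\ominus(\top,\top)$ followed by $t\oplus E$.

*Layered paths.* Let $A_0,\dots,A_k$ be pairwise disjoint classes, and let $\ell_1,\dots,\ell_k$ be local paths with $\ell_i\subseteq A_{i-1}\times A_i$. Then

$$\ell_1\cdot\ldots\cdot\ell_k=(\ell_1\cup\dots\cup\ell_k)^*\cap(A_0\times A_k).$$

Write $\langle\ell_1,\dots,\ell_k\rangle$ for the sequence or the starred union, whichever the fragment offers in the position concerned. Only its pairs in $A_0\times A_k$ will matter.

*Filtering.* Suppose classes $\mathit{Bit}_1,\dots,\mathit{Bit}_n$ give each node $a$ a number $x(a)$ modulo $2^n$. For $\delta\in\{-1,0,1\}$, a Boolean shape $\psi_i$ of polynomial size expresses that bit $i$ of $x(a)+\delta$ is set. Deleting all $(\psi_i,\neg\mathit{Bit}_i)$ and $(\neg\psi_i,\mathit{Bit}_i)$ from a property leaves exactly its pairs $(a,b)$ with $x(b)=x(a)+\delta$. This is allowed in every fragment.

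**Undecidability.** The domino systems that tile some finite torus are recursively inseparable from those that do not tile $\mathbb N^2$ [7, Section 3.1]. Given a domino system, we build a test that can be passed in the first case and cannot be passed in the second.

Use colour classes $K_\kappa$ and properties $h_\kappa,v_\kappa$ for $\kappa\in\mathbb Z_2^2$, and one class per tile. A shape of the empty fragment states:

- Every node has exactly one colour and exactly one tile.
- The $h_\kappa$-edges go from $K_\kappa$ to $K_{\kappa+(1,0)}$, and the $v_\kappa$-edges from $K_\kappa$ to $K_{\kappa+(0,1)}$.
- Every node in $K_\kappa$ has an $h_\kappa$-successor and a $v_\kappa$-successor.
- Tiles match along these edges.

For each $\kappa$, abbreviate

$$A=K_{\kappa+(0,1)},\qquad A'=K_{\kappa+(1,1)},\qquad h=h_{\kappa+(0,1)},\qquad P=\langle v_\kappa^-,h_\kappa,v_{\kappa+(1,0)}\rangle.$$

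The four layers of $P$ have different colours. We want to enforce

$$P\cap(A\times A')\subseteq h.\tag{1}$$

If (1) holds for all $\kappa$, then $\mathbb N^2$ can be tiled. Follow horizontal edges to obtain the first row, and obtain each further row by choosing vertical successors. By (1), consecutive nodes in the new row are again joined by horizontal edges.

For each $\kappa$, add the following action and conjunct, with fresh properties $r,t,t'$.

| Features | Action | Conjunct |
|---|---|---|
| $\mathsf{cnt},\mathsf{sh}$ | none | $A\to\neg{\geq_2}(P\cup h).A'$ |
| $\mathsf{cnt},\mathsf{ins}$ | $r\Leftarrow P$ | $A\to\neg{\geq_2}(r\cup h).A'$ |
| $\mathsf{eq},\mathsf{sh}$ | none | $A\to(P=t)\wedge(h\cup t'=t)\wedge\forall t'.\neg A'$ |
| $\mathsf{eq},\mathsf{ins}$ | $r\Leftarrow P$ | $A\to(h\cup t'=r)\wedge\forall t'.\neg A'$ |
| $\mathsf{diff},\mathsf{ins}$ | $t\Leftarrow P;\ t\ominus h$ | $A\to\forall t.\neg A'$ |
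| $\mathsf{cnt},\mathsf{del}$ | $t\Leftarrow h;\ t\ominus P$ | $\neg\exists t\wedge\neg{\geq_2}v_\kappa^-\wedge\neg{\geq_2}h_\kappa\wedge\neg{\geq_2}v_{\kappa+(1,0)}$ |
| $\mathsf{prod},\mathsf{del}$ | $t\Leftarrow(A,A')\setminus h;\ t'\Leftarrow t;\ t'\ominus P$ | $\neg\exists(t\setminus t')$ |
| $\mathsf{prod},\mathsf{diff},\mathsf{disj},\mathsf{sh}$ | $t\Leftarrow(A,A')\setminus h$ | $\mathit{disj}(P,t)$ |

Every row implies (1):

- In rows 1 and 2, each $A$-node has an $h$-successor, which must be its only $(P\cup h)$-successor in $A'$.
- In rows 3 and 4, every $P$-edge from $A$ lies in $h$ or in $t'$, and the latter avoids $A'$.
- Row 5 states (1) directly.
- In row 6, $P\cap(A\times A')$ is a partial function containing $h$, and $h$ is total on $A$.
- Rows 7 and 8 say that $P$ avoids $(A\times A')\setminus h$.

Conversely, a tiled torus can be taken to have even side lengths. Colour it by parity. All grid properties and their inverses are then functional, and (1) holds with equality. In rows 3 and 4, let $t=P$ and let $t'$ consist of the pairs of $P$ that end outside $A'$. Every row is then satisfied. This proves (a).

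If shapes could apply difference to navigational paths, the conjunct $A\to\forall(P\setminus h).\neg A'$ alone would enforce (1). This justifies the remark at the end of Section 3.

**ExpTime and NExpTime.** Finite satisfiability of TBoxes is ExpTime-hard for $\mathcal{ALC}$ [20] and NExpTime-hard for $\mathcal{ALCOIQ}$ [21,2]. As in [1], a TBox is a test with an empty action. This proves (d), and (c) for $\mathsf{cnt}$.

For $\mathsf{prod}$, we argue in the style of Boolean modal logic [13]. It is NExpTime-hard to decide whether a domino system tiles the $2^n\times2^n$ torus with a given word of $n$ tiles at the start of the first row [7, Section 6.1].

Give each node two $n$-bit coordinates. Execute $h\Leftarrow(\top,\top)$ and $v\Leftarrow(\top,\top)$. Filter so that $h$ contains exactly the pairs whose coordinates differ by $(1,0)$, and $v$ those that differ by $(0,1)$. Require every node to have both kinds of successor and exactly one tile. Require matching tiles along $h$ and $v$, and the given tiles at the initial coordinates.

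A tiled torus passes this test. Conversely, all coordinates occur in a passing graph, and choosing one node for each gives a tiling. This proves (c).

**2ExpTime.** We encode configurations by binary trees whose corresponding leaves are compared, as in [12]. Fix an alternating machine that uses exponential space and has a 2ExpTime-hard language [9]. We may assume that all its computations halt, and that universal and existential steps alternate, beginning with a universal one.

For a given input and a polynomially bounded $n$, configurations are cyclic words of length $2^n$. Each configuration $C$ has successors $C_0,C_1$, and halting configurations are their own successors. Cell $m$ of $C_i$ is $f_i(C[m-1],C[m],C[m+1])$ for a fixed function $f_i$.

The machine accepts iff there is a set $\mathcal W$ of pairs $(C,j)$, with *phase* $j\in\mathbb Z_2$, such that:

- $\mathcal W$ contains the initial configuration in phase $0$, and no rejecting configuration;
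- if $(C,0)\in\mathcal W$, then $(C_0,1)$ and $(C_1,1)$ are in $\mathcal W$;
- if $(C,1)\in\mathcal W$, then $(C_0,0)$ or $(C_1,0)$ is in $\mathcal W$.

Use pairwise disjoint classes $L_{j,k}$ for $j\in\mathbb Z_2$ and $0\le k\le n$. Their members are *roots* if $k=0$ and *leaves* if $k=n$. For $k<n$ and $\beta\in\{0,1\}$, a property $d_{j,k,\beta}$ goes from $L_{j,k}$ to $L_{j,k+1}$. A property $e_j$ goes from $L_{j,0}$ to $L_{j+1,0}$. A shape $\phi_{\rm tree}$ of polynomial size in the empty fragment states these conditions and the following ones.

1. Every node has exactly one *mode* in $\{\mathit{init},0,1\}$. For $k<n$, each node in $L_{j,k}$ has a $d_{j,k,\beta}$-successor for both $\beta$. Every such successor inherits the mode and the first $k$ bits, and has $\beta$ as bit $k+1$.
2. Every node has an edge, of a further property, to a root of phase $0$ and mode $\mathit{init}$. Every root of phase $0$ has $e_0$-successors of both modes $0$ and $1$. Every root of phase $1$ has an $e_1$-successor of mode $0$ or $1$.
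3. Every leaf has exactly one *content* symbol and exactly one *stored* symbol $\gamma_\delta$ for each $\delta\in\{-1,0,1\}$. The content contains no rejecting state. In mode $\mathit{init}$ it is the initial symbol at the leaf's address. In mode $i$ it is $f_i(\gamma_1,\gamma_0,\gamma_{-1})$.

Here the *address* of a node at level $k$ is the number given by its first $k$ bits, most significant first.

Call $(a,b)$ a *$(j,k,\delta)$-pair* if $a$ and $b$ lie $k$ tree edges below roots $x$ and $y$ with $e_j(x,y)$, and the address of $b$ is that of $a$ plus $\delta$ modulo $2^k$. A *clash* is a $(j,n,\delta)$-pair in which the content of $a$ differs from the symbol $\gamma_\delta$ stored at $b$.

*The machine accepts iff some graph satisfies $\phi_{\rm tree}$ everywhere and has no clash.*

Given $\mathcal W$, build a tree of mode $\mathit{init}$ for the initial configuration. Whenever $(C,j)$ and $(C_i,j+1)$ are in $\mathcal W$, build a separate tree of mode $i$ and phase $j+1$. Its leaf at address $m$ has content $C_i[m]$ and stores $\gamma_\delta=C[m-\delta]$. Join every root of phase $j$ with content $C$ to its root by $e_j$. Finally, add the edges to the initial root. This graph is finite and has no clash.

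Conversely, take such a graph and select one successor for each node and bit. Each root then determines a word of length $2^n$. As there is no clash, an $e_j$-successor of mode $i$ carries the $i$-th successor of that word. The roots reached from an initial root through roots of modes $0$ and $1$ provide $\mathcal W$.

It remains to forbid clashes in each of the two fragments.

*The fragment $\{\mathsf{prod},\mathsf{disj},\mathsf{sh}\}$.* For each $j$ and $\delta$, assign to a fresh property $t_j^\delta$ the union, over all symbols $\gamma$, of the shape properties

$$\big(L_{j,n}\wedge\text{“content is }\gamma\text{”},\ \ L_{j+1,n}\wedge\text{“}\gamma_\delta\text{ is not }\gamma\text{”}\big).$$

Filter it to address difference $\delta$. Write $d_{j,k}=d_{j,k,0}\cup d_{j,k,1}$, and $d^-_{j,k}$ for the union of the two inverses. Require

$$\mathit{disj}\big(\langle d_{j,n-1}^-,\dots,d_{j,0}^-,\,e_j,\,d_{j+1,0},\dots,d_{j+1,n-1}\rangle,\ t_j^\delta\big).$$

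The layers of this path are disjoint, so these conjuncts say exactly that there is no clash.

*The fragment $\{\mathsf{ins}\}$.* We compute the $(j,k,\delta)$-pairs in fresh properties $t^\delta_{j,k}$. Start with $t^\delta_{j,0}\Leftarrow e_j$. For $k=0,\dots,n-1$, execute

$$t^\delta_{j,k+1}\Leftarrow\bigcup_{\beta\in\{0,1\}}\big\langle d^-_{j,k,\beta},\ t^{\delta'}_{j,k},\ d_{j+1,k,\beta'}\big\rangle,$$

where $\beta'\in\{0,1\}$ and $\delta'\in\{-1,0,1\}$ are determined by $\beta+\delta=2\delta'+\beta'$. After each assignment, delete $(\neg L_{j,k+1},\top)$ and $(\top,\neg L_{j+1,k+1})$ from the new property.

The four layers of each path are disjoint. Moreover, for a bit $\beta''$,

$$2m'+\beta''\equiv2m+\beta+\delta\pmod{2^{k+1}}$$

holds iff $\beta''=\beta'$ and $m'\equiv m+\delta'\pmod{2^k}$. By induction, $t^\delta_{j,k}$ therefore consists exactly of the $(j,k,\delta)$-pairs. The conjuncts

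$$\text{“content is }\gamma\text{”}\to\forall t^\delta_{j,n}.\text{“}\gamma_\delta\text{ is }\gamma\text{”}$$

exclude precisely the clashes.

Both tests have polynomial size, and 2ExpTime is closed under complement. This proves (b) and completes the proof of Proposition 4. ∎
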